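# Causal mediation in cluster-randomized trials with many mediators: hierarchy, sparsity, and minimax estimation under cross-world independence and overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ mediators, the natural indirect effect in a cluster-randomized trial splits into $2^K-1$ interaction effects. Tong, Cheng and Li (2026) suggest managing this number by assuming the hierarchy and heredity principles of factorial experiments. We show that forms of hierarchy and sparsity can instead be proved from their cross-world identification formula, for bounded outcomes and with no outcome model. First, if $I$ clusters suffice to estimate each of the $2^K$ counterfactual means nonparametrically with error $\varepsilon$, then the orthogonal factorial effects of order at least $d$ have Euclidean norm $O(\varepsilon+\sqrt{\log(2I)/d})$, for every $K$ and every mediator distribution. Second, if the identifying density ratios lie between fixed positive constants, then all $2^K$ means are reproduced to any fixed accuracy by $O(K)$ logical conjunctions, and by a model with interactions of order $O(\sqrt K)$. Both orders are sharp. Third, if the mediator densities with respect to a product measure lie between fixed positive constants, then the efficiency bounds of the interaction effects are bounded uniformly in their order and in $K$. All effects can then be estimated simultaneously at the minimax rate $\sqrt{K/I}$, up to a second-order nuisance error. Counterexamples show that heredity and term-by-term hierarchy can fail for the original effects, and that the cross-world assumption cannot be dropped.

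*Keywords:* Effect hierarchy, effect sparsity, Hoeffding decomposition, interaction effects, minimax rate, multiple mediators, overlap

## 1. Introduction

Causal mediation analysis asks how much of a treatment effect passes through intermediate variables (Imai et al., 2010). With several mediators, the contribution of one can depend on the others, so a complete answer must include their interactions (Daniel et al., 2015; Taguri et al., 2018; Bellavia and Valeri, 2018). For two mediators with unknown causal structure, Xia and Chan (2022) split the natural indirect effect into two exit effects and one interaction.

In cluster-randomized trials (CRTs), a person's mediators may also affect other people's outcomes (VanderWeele et al., 2013). Tong, Cheng and Li (2026), henceforth TCL, allow for this and for any number $K$ of mediators. They define one effect for every nonempty set of mediators, identify these effects, and derive efficient estimators. Subsequent work on CRTs treats post-treatment confounding (Ham et al., 2026) and sensitivity analysis (Ohnishi et al., 2026).

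The size of this decomposition raises two difficulties. There are $2^K-1$ effects to interpret. Moreover, an effect of order $d$ is an alternating sum of $2^d$ counterfactual means, so a term-by-term variance bound grows like $4^d$. Similar alternating sums arise in mediation analyses of neural networks (Vaidyanathan et al., 2026). TCL recommend the hierarchy and heredity principles of factorial design (Mukerjee and Wu, 2006), and regression approaches limit the order of the outcome model (Lupparelli et al., 2026). In a factorial experiment such principles have to be assumed, since the $2^K$ means can be arbitrary. A mediation analysis, however, builds all of its means from two trial arms. We ask what this implies about the decomposition.

Our contribution has three parts, all for bounded outcomes under the identification formula of TCL. First, we prove that hierarchy in mean square follows from estimability alone: if a trial can estimate the counterfactual means accurately without an outcome model, then orthogonal effects of order much larger than $\log I$ are negligible. Second, under two-sided overlap, we describe the possible tables of means up to scaling and approximation. They are the bounded signed mixtures of conjunctions, and the interaction order needed to reproduce them uniformly is $\sqrt K$ in the worst case. Third, for mediator densities bounded above and below, we remove the factor $4^d$ from the variance bound. When the mediator distributions are known, order $K$ clusters are then necessary and sufficient to estimate every effect to a fixed small accuracy.

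The closest result in spirit is that of D'Amour et al. (2021), who show that strict overlap limits covariate imbalance in high dimensions. Our tools include the decomposition of Hoeffding (1948) and the polynomial approximations developed for approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). Other borrowed arguments are credited where they are used.

Section 2 sets out the notation, and Section 3 reviews the estimands. Section 4 establishes hierarchy and sparsity, and Section 5 specializes to the Gaussian copula. Section 6 treats estimation, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2. Notations and data structure

We observe $I$ independent and identically distributed clusters. A cluster has baseline information $C$, which includes its size $N$, and a treatment $A\sim\text{Bernoulli}(\pi)$ with known $0<\pi<1$. Its mediators are $M=(M^1,\ldots,M^K)$ with $K\ge2$. Each $M^k$ records mediator $k$ for all $N$ individuals and takes values in a standard Borel space. The individual outcomes lie in $[0,1]$, and $\overline Y$ is their average. Interference within a cluster is unrestricted.

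For $S\subseteq\mathcal K=\{1,\ldots,K\}$, write $M^S=(M^k)_{k\in S}$ and $S^c=\mathcal K\setminus S$. Let $M(a)$ and $\overline Y(a,m)$ be the potential mediators and outcomes. Let $F_a$ be the law of $M(a)$ given $C$, with marginals $F_a^S$, and put $\eta(m,C)=E\{\overline Y(1,m)\mid C\}$.

**Assumption 1** (*Ignorability and cross-world independence*). (a) Consistency holds, and $A$ is independent of $C$ and the potential variables jointly. (b) The process $m\mapsto\overline Y(1,m)$ is jointly measurable and independent of $\{M(0),M(1)\}$ given $C$. (c) For every $S$, $M^S(0)\perp M^{S^c}(1)\mid C$.

Let $P_S$ be the law of $(C,M)$ under which $M$ has conditional law $F_0^S\otimes F_1^{S^c}$. Thus $P_\emptyset$ is the law in the treated arm. Assumption 1 gives

$$
\theta(S):=E\big\{\overline Y(1,M^S(0),M^{S^c}(1))\big\}=\int\eta\,dP_S. \tag{1}
$$

When $P_S\ll P_\emptyset$, this is the identification formula in Theorem 2 of TCL. We use part (c) only through (1), so their conditional homogeneity assumption can replace it.

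Any $F_0$, $F_1$ and $\eta\in[0,1]$ are compatible with Assumption 1. Draw $M(0)$ and $M(1)$ independently given $C$, set the outcomes to zero under control, and set them to $\mathbb 1\{\xi\le\eta(m,C)\}$ under treatment, where $\xi$ is an independent uniform variable. Unless stated otherwise, our examples use this construction with $N=1$. Copying the individual gives any other cluster size.

## 3. Estimands and factorial principles: A review and refinement

The natural indirect effect is $\mathrm{NIE}=\theta(\emptyset)-\theta(\mathcal K)$. The interaction effects of TCL and their decomposition are

$$
\mathrm{INT}_J=\sum_{S\subseteq J}(-1)^{|S|}\theta(S)\quad(J\neq\emptyset),\qquad
\mathrm{NIE}=\sum_{J\ne\emptyset}(-1)^{|J|+1}\mathrm{INT}_J. \tag{2}
$$

These contrasts hold the mediators outside $J$ at their treated values. Classical factorial analysis averages over the levels of the other factors, which gives the *orthogonal effects*

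$$
\beta_J=2^{-K}\sum_{S\subseteq\mathcal K}(-1)^{|S\cap J|}\theta(S).
$$

By Parseval's identity, $\sum_{|J|\ge d}\beta_J^2$ is the mean squared error of the best fit to the $2^K$ means by interactions of order below $d$.

A fit in mean square can miss the two means that define the NIE, so we also use a uniform criterion. The *effective order* $d_\varepsilon(\theta)$ is the smallest degree of a polynomial $\widetilde\theta$ in the indicators $\mathbb 1(k\in S)$ such that $\max_S|\theta(S)-\widetilde\theta(S)|\le\varepsilon$. The interactions of $\widetilde\theta$ vanish above this order, and their signed sum in (2) is within $2\varepsilon$ of the NIE.

The efficient estimators of TCL use the weights $dP_S/dP_\emptyset$. We say that *strict overlap* holds with constant $B$ if

$$
B^{-1}P_\emptyset\le P_S\le BP_\emptyset\qquad\text{for every }S. \tag{3}
$$

The following examples show which versions of the factorial principles are false.

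**Proposition 1.** *There are trials with binary mediators and no covariates that have the following properties.*

*(a) Assumption 1 and (3) hold with $B=2$, and $\mathrm{INT}_J=\mathrm{NIE}=1/4$ for every $J\neq\emptyset$. Truncating (2) after order $d<K$ gives an error of $\binom{K-1}{d}/4$.*

*(b) Assumption 1 and (3) hold with $B=2$, $|\mathrm{INT}_{\mathcal K}|=1/4$, and every other interaction is zero.*

*(c) For even $K$, Assumption 1(a)–(b) holds and $F_0=F_1$ is uniform, but the true counterfactual means have $\mathrm{INT}_{\mathcal K}=2^{K-2}$ and $\beta_{\mathcal K}=1/4$.*

By parts (a) and (b), overlap justifies neither dropping the high-order terms of (2) nor screening them by their lower-order terms. Part (c) shows that the results below need a cross-world assumption.

## 4. Hierarchy and sparsity with $K\ge2$ mediators

Our first result requires no overlap condition. Fix $F_0$, $F_1$ and the law of $C$, and define

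$$
\varepsilon_I=\max_{S}\ \inf_{\widehat\theta}\ \sup\ E|\widehat\theta-\theta(S)|.
$$

The supremum is over all outcome distributions on $[0,1]$ that satisfy Assumption 1. The estimator uses $I$ clusters and may know the covariate and mediator laws. Thus $\varepsilon_I$ is the best accuracy that the trial can guarantee without an outcome model.

**Theorem 1** (*Estimability implies hierarchy in mean square*). *Under Assumption 1, for every outcome distribution on $[0,1]$, every $I\geq1$ and every integer $d\ge2$,*

$$
\Big(\sum_{|J|\ge d}\beta_J^2\Big)^{1/2}\le 24\,\varepsilon_I+17\sqrt{\frac{\log(2I)}{d}}.
$$

The constants do not depend on $K$, on the cluster size, or on the dependence among the mediators, and $\eta$ may contain interactions of every order. If orthogonal effects of order much larger than $\log I$ are collectively important, then some counterfactual mean cannot be estimated accurately without restricting the outcome.

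The order $\log I$ is sharp up to a factor $\log\log I$. Section S2.2 gives trials with $\varepsilon_I\to0$ in which an effect of order $\lfloor\log I/(2\log\log I)\rfloor$ is at least $3/8$.

To control all $2^K$ means uniformly, we use the following condition.

**Assumption 2** (*Square-integrable mediator densities*). Given $C$, there is a product probability measure $Q=Q_1\otimes\cdots\otimes Q_K$ with respect to which $F_0$ and $F_1$ have densities $f_0$ and $f_1$, and

$$
E\{\|f_0\|\,\|f_1\|\}\le V.
$$

Here $\|\cdot\|$ is the $L^2(Q)$ norm at a fixed value of $C$.

The measure $Q$ may be unknown, and each $Q_k$ may have arbitrary intracluster correlation. If both densities are at most $B$, we can take $V=B$. Although strict overlap does not refer to any product measure, it implies that a suitable one exists.

**Theorem 2** (*Strict overlap bounds total dependence*). *If (3) holds, then Assumption 2 holds with $Q=\bigotimes_kF_1^{\{k\}}$ and $V=B^5\,16^{B^4}$, for every $K$.*

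Theorem 2 also shows that strict overlap with a fixed constant is demanding when $K$ is large, since it bounds the total dependence among the mediators. We therefore keep the dependence on $V$ explicit.

For disjoint $T,U\subseteq\mathcal K$, define the *conjunction*

$$
\mathbb 1_{T,U}(S)=\mathbb 1(T\subseteq S,\ U\subseteq S^c).
$$

It represents a contribution to the mean that is present exactly when the mediators in $T$ take their control values and those in $U$ take their treated values.

**Theorem 3** (*Structure of the decomposition*). *Suppose that Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/12$.*

*(a) For every $J\neq\emptyset$, $|\mathrm{INT}_J|\le V/2$. Moreover, $\sum_{J\neq\emptyset}2^{|J|}\beta_J^2\le V^2/4$.*

*(b) There are $n\le\lceil2(K+1)V^4/\varepsilon^4\rceil$ conjunctions and coefficients $b_1,\ldots,b_n$ such that*

$$
\max_S\Big|\theta(S)-\frac12-\sum_{i=1}^nb_i\mathbb 1_{T_i,U_i}(S)\Big|\le\varepsilon,\qquad\sum_{i=1}^n|b_i|\le\frac{V^2}{2\varepsilon}.
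$$

*(c) After the $\lceil V^4/\varepsilon^4\rceil$ effects $\beta_J$, $J\ne\emptyset$, of largest magnitude are removed, the rest have Euclidean norm at most $\varepsilon$.*

*Conversely, every function $\frac12+\sum_ib_i\mathbb 1_{T_i,U_i}$ with $\sum_i|b_i|\le1/8$ equals $\theta$ in some trial that satisfies Assumption 1, Assumption 2 with $V=5/4$, and (3) with $B=6$.*

An arbitrary table with entries in $[0,1]$ can have an interaction of size $2^{|J|-1}$. Part (a) excludes this growth for fixed $V$, and shows that the orthogonal effects decay geometrically with their order. Parts (b) and (c) are forms of the sparsity principle of Box and Meyer (1986). The linear dependence on $K$ in (b) is necessary: the attainable function $\theta(S)=1/2+|S|/(8K)$ needs at least $K/2$ conjunctions when $\varepsilon\le1/32$.

A conjunction may involve all $K$ mediators. Nevertheless, interactions of much lower order suffice to reproduce the whole table.

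**Theorem 4** (*Sharp order of uniform hierarchy*). *There are universal constants $c_1,c_2>0$ such that the following holds for all $K$ and $0<\varepsilon\le1/12$. Under Assumptions 1 and 2,*

$$
d_\varepsilon(\theta)\le c_1\sqrt{K\log(V/\varepsilon)}.
$$

*There is a trial satisfying Assumptions 1 and 2 with $V=2$, and (3) with $B=2$, for which*

$$
d_\varepsilon(\theta)\ge c_2\min\Big\{K,\sqrt{K\log(1/\varepsilon)}\Big\}.
$$

By Theorems 2 and 4, the worst-case effective order under strict overlap with a fixed $B\ge2$ is $\min\{K,\sqrt{K\log(1/\varepsilon)}\}$, up to constants depending on $B$. At fixed accuracy, the order remains $o(K)$ whenever $\log V=o(K)$. By Proposition 1, the approximating model must in general be fitted afresh and cannot be obtained by deleting terms from (2).

## 5. Hierarchy under a Gaussian copula model

Under the Gaussian version of TCL's copula model, the factor $\sqrt K$ can be removed when total dependence is bounded. Suppose that $M^k(a)=t_k(Z^k(a),C)$ for arbitrary measurable maps $t_k$, and that given $C$,

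$$
Z(1)\sim\mathcal N(0,\mathrm{Id}+\Gamma),\qquad Z(0)\sim\mathcal N(\mu,\mathrm{Id}+\Gamma). \tag{4}
$$

Each block $Z^k$ is standardized to have identity covariance, so $\Gamma$ describes only the dependence between different mediators. Model (4) covers the additive margins for continuous mediators and the binary margins considered by TCL.

**Proposition 2.** *Suppose that Assumption 1 and (4) hold. Let $0<\rho<1$, and suppose that $\|\Gamma\|_{\mathrm{op}}\le\rho$ and $\|\Gamma\|_F^2+|\mu|^2\le D$ almost surely. Then, for $0<\varepsilon\le1/12$,*

$$
d_\varepsilon(\theta)\le c_\rho\{D+\log(1/\varepsilon)\},
$$

*where $c_\rho$ depends only on $\rho$.*

Here $\|\cdot\|_F$ is the Frobenius norm. The quantity $D$ measures the total dependence between mediators and the total treatment shift. It can grow with both $K$ and $N$.

## 6. Semiparametric estimation of the full decomposition

Fix $C$ and $J\neq\emptyset$. For $g\in L^2(Q)$, let $g^S$ be the result of integrating out $m^{S^c}$ against $Q$, and define the trilinear form

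$$
\Lambda_J(h,g,g')=\sum_{S\subseteq J}(-1)^{|S|}\int h\,g^S\,(g')^{S^c}\,dQ.
$$

Put $\tau=\Lambda_J(\eta,f_0,f_1)$, so that $\mathrm{INT}_J=E(\tau)$. Let $u$, $v_0$ and $v_1$ be the functions in $L^2(Q)$ that represent the linear maps $\Lambda_J(\cdot,f_0,f_1)$, $\Lambda_J(\eta,\cdot,f_1)$ and $\Lambda_J(\eta,f_0,\cdot)$. The alternating sum of the efficient influence functions in Theorem 3 of TCL is $\phi_J-\mathrm{INT}_J$, where

$$
\phi_J=\tau+\frac A\pi\Big\{\frac{u}{f_1}(\overline Y-\eta)+v_1-\tau\Big\}+\frac{1-A}{1-\pi}(v_0-\tau). \tag{5}
$$

Estimate $\eta$ and one joint mediator density per arm on an independent sample, and substitute these estimates into (5) to obtain $\widehat\phi_J$. All marginal densities are computed from the two joint estimates.

The sample mean $\widehat{\mathrm{INT}}_J$ of $\widehat\phi_J$ is the one-step estimator of TCL. For simultaneous estimation, form $K$ disjoint groups of $\lfloor I/K\rfloor$ clusters, and let $\widetilde{\mathrm{INT}}_J$ be a median of the $K$ group means. Define

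$$
\mathrm{Rem}=\|\widehat f_0-f_0\|_4\|\widehat f_1-f_1\|_4+\|\widehat\eta-\eta\|_4\big(\|\widehat f_0-f_0\|_4+\|\widehat f_1-f_1\|_4\big),
$$

where the $L^4$ norms integrate over both $C$ and $Q$.

**Theorem 5** (*Estimation at every order*). *Suppose that Assumption 1 holds, and that $f_0\le B$ and $B^{-1}\le f_1\le B$ with respect to a product probability measure $Q$ given $C$. Suppose that $\widehat f_0,\widehat f_1$ are probability densities satisfying the same bounds, and that $\widehat\eta\in[0,1]$. There is a constant $L$, depending only on $B$ and $\pi$, such that the following hold conditionally on the nuisance estimates.*

*(a) For every $K$ and $J\ne\emptyset$, $\mathrm{Var}(\phi_J)\le L$.*

*(b) For every $K$ and $J\ne\emptyset$, $E|\widehat{\mathrm{INT}}_J-\mathrm{INT}_J|\le L(I^{-1/2}+\mathrm{Rem})$.*

*(c) If $I\ge K$, then*

$$
E\max_{J\ne\emptyset}|\widetilde{\mathrm{INT}}_J-\mathrm{INT}_J|\le L\big(\sqrt{K/I}+\mathrm{Rem}\big).
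$$

*Conversely, for every $K\ge2$ there are known laws for binary mediators, satisfying these bounds with $B=2$, such that any estimators $e_J$ based on $I$ clusters have*

$$
\sup_\eta E\max_{J\neq\emptyset}|e_J-\mathrm{INT}_J|\ge c_3\min\big\{1,\sqrt{K/I}\big\},
$$

*where $c_3>0$ is universal.*

Thus one variance bound covers the exit effects and the $K$-way interaction alike, and the $2^{|J|}$ nuisance remainders do not accumulate. When the mediator laws are known, $\mathrm{Rem}=0$ even for $\widehat\eta\equiv1/2$. The minimax rate for the full decomposition is then exactly $\sqrt{K/I}$ for $I\ge K$ and fixed $B\geq2$. Note that our remainder uses $L^4$ errors, whereas the fixed-$K$ result of TCL uses $L^2$ errors.

**Remark 1.** Suppose that $Q$ is also a product across individuals, and that Assumption 6 of TCL holds, so that their spillover and individual interaction effects $\mathrm{SIME}_J(k)$ and $\mathrm{IIME}_J(k)$ are identified. The bound $V/2$ in Theorem 3(a) then holds for these effects. So does Theorem 5(a)–(b), with $\widehat\eta-\eta$ replaced by the largest absolute error among the individual outcome regressions. See Section S2.8.

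## 7. Conclusion

Under the cross-world identification formula and with bounded outcomes, a table of mediation means is more constrained than a table of factorial means. If it can be estimated nonparametrically, it is hierarchical in mean square. Under strict overlap with a fixed constant, it is uniformly close to a sparse mixture of conjunctions and has effective order $O(\sqrt K)$. With known mediator densities bounded above and below, all of its interactions can be estimated from order $K$ clusters.

Several limitations remain. The results describe scaling in $K$ and $I$, and most constants are too large to guide an analysis with three mediators. We have not proved the uniform conclusions of Theorems 3 and 4 from estimability alone. Theorem 5 leaves the estimation of the joint mediator densities to a working model. Finally, Proposition 1(c) shows that high-order effects can be exponentially sensitive to cross-world dependence, so small estimates of them are not evidence that the identifying assumption holds.

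# SUPPLEMENTARY MATERIAL

## S1. Summary

Section S2 proves the results in order. Section S2.4 contains the two lemmas on which Theorems 3–5 and Proposition 2 rest. In the binary examples, $m\in\{-1,1\}^K$ and $Q$ is uniform. We write $\chi_T(m)=\prod_{k\in T}m^k$ and $\chi=\chi_{\mathcal K}$. Total variation distance, $\mathrm{TV}$, is the largest difference between the probabilities of an event.

## S2. Proofs of technical results

### S2.1 Proof of Proposition 1

Take $\eta=(1+\chi)/2$ throughout.

For (a), let $f_0=1$ and $f_1=1+\chi/2$. Every proper marginal is uniform, so $\theta(S)=\frac12+\frac14\mathbb 1(S=\emptyset)$. The truncation error follows from $\sum_{j=0}^d(-1)^j\binom Kj=(-1)^d\binom{K-1}d$.

For (b), exchange $f_0$ and $f_1$, which gives $\theta(S)=\frac12+\frac14\mathbb 1(S=\mathcal K)$.

For (c), let $M(1)$ be uniform. Put $M(0)=-M(1)$ if $\chi(M(1))=1$, and $M(0)=M(1)$ otherwise. Negation preserves $\chi$ for even $K$, so $M(0)$ is uniform. The true means are $\theta(S)=\frac12\mathbb 1(|S|\text{ is even})$, which gives both values. ∎

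### S2.2 Proof of Theorem 1

Step 2 adapts the usual proof of the level-one inequality, and Step 3 adapts Peres's random partition argument for noise sensitivity. See O'Donnell (2014) for both.

*Step 1: estimability gives approximate overlap.* Take densities with respect to $P_S+P_\emptyset$. Let $G_S$ be the set where the density of $P_S$ is at most $2I$ times that of $P_\emptyset$. Then $P_\emptyset(G_S^c)\le1/(2I)$.

Compare outcomes that are identically zero with outcomes that equal $\mathbb 1\{(C,m)\notin G_S\}$ under treatment and zero under control. The two data sets can be coupled to agree with probability at least $1/2$, and their values of $\theta(S)$ differ by $P_S(G_S^c)$. The two risks of any estimator therefore sum to at least $P_S(G_S^c)/2$. Hence

$$
P_S(G_S^c)\le4\varepsilon_I,\qquad P_S(\,\cdot\cap G_S)\le2I\,P_\emptyset. \tag{S1}
$$

*Step 2: few disjoint blocks can reveal their arm.* Let $R,D_1,\ldots,D_n$ partition $\mathcal K$, with empty sets allowed, and fix $a\in\{0,1\}$. Define

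$$
x_i=E\,\mathrm{TV}\big(F_a^{R\cup D_i},\ F_a^R\otimes F_{1-a}^{D_i}\big),
$$

where the expectation is over $C$. We claim that

$$
\Big(\frac1n\sum_ix_i^2\Big)^{1/2}\le\zeta_n:=4\varepsilon_I+\sqrt{\frac{8\log(2I)}n}. \tag{S2}
$$

Draw independent uniform signs $\sigma_1,\ldots,\sigma_n$. Assign $R$ and the blocks with $\sigma_i=1$ to arm $a$, and the other blocks to arm $1-a$. Let $S(\sigma)$ be the set assigned to control, and draw $(C,M)$ from $P_{S(\sigma)}$.

Given $\sigma$ and $C$, the law of $M^{R\cup D_i}$ is the first law in the definition of $x_i$ when $\sigma_i=1$, and the second when $\sigma_i=-1$. The likelihood ratio test therefore gives a function $\psi_i(C,M)\in\{-1,1\}$ with $E(\sigma_i\psi_i)=x_i$.

Let $|x|$ be the Euclidean norm of $(x_i)$, which we may assume is positive. The variable $H=\sum_ix_i\sigma_i\psi_i/|x|$ satisfies $E(H)=|x|$ and $|H|\le\sqrt n$. If $(C,M)$ were drawn from $P_\emptyset$ independently of $\sigma$, Hoeffding's inequality would give $\Pr(H>t)\le e^{-t^2/2}$. By (S1),

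$$
|x|\le4\varepsilon_I\sqrt n+\int_0^\infty\min\{1,2Ie^{-t^2/2}\}\,dt.
$$

With $t_0=\sqrt{2\log(2I)}>1$, the integral is at most $t_0+1/t_0\le2t_0$. This proves (S2).

*Step 3: a random partition.* Assign each mediator independently and uniformly to one of $2d$ blocks. Let $R$ be the union of the first $d-1$ blocks and $R'$ the union of the last $d-1$. Call the two remaining blocks $D$ and $D'$, and put $S=R\cup D$ and $S'=R\cup D'$.

Let $P^*$ be the law of $(C,M)$ with conditional mediator law $F_0^R\otimes F_1^D\otimes F_1^{D'}\otimes F_1^{R'}$. For a given partition, put

$$
x=E\,\mathrm{TV}(F_0^{R\cup D},F_0^R\otimes F_1^D),\qquad
y=E\,\mathrm{TV}(F_1^{R'\cup D'},F_1^{R'}\otimes F_0^{D'}).
$$

Marginalization gives $E\,\mathrm{TV}(F_1^{D'},F_0^{D'})\le y$. The conditional mediator law under $P_S$ is $F_0^{R\cup D}\otimes F_1^{R'\cup D'}$, so the triangle inequality yields $\mathrm{TV}(P_S,P^*)\le x+2y$.

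The $d+1$ blocks outside $R$ are exchangeable, as are those outside $R'$. By (S2), both $x$ and $y$ have root mean square at most $\zeta_{d+1}$ over the random partition. The same argument applies to $S'$, since $P^*$ is symmetric in $D$ and $D'$. As $\eta\in[0,1]$,

$$
\big[E\{\theta(S)-\theta(S')\}^2\big]^{1/2}\le6\zeta_{d+1}.
$$

The set $S$ is uniform, and $S'$ is obtained from it by changing each membership independently with probability $1/d$. Consequently

$$
E\{\theta(S)-\theta(S')\}^2=2\sum_J\beta_J^2\{1-(1-2/d)^{|J|}\}\ge\sum_{|J|\ge d}\beta_J^2,
$$

because $2(1-e^{-2})>1$. The theorem follows from $6\sqrt8<17$. ∎

*Sharpness.* Under control, let every mediator equal $-1$. Under treatment, let each independently equal $-1$ with probability $p=1/(4K)$. For $\eta=(1+\chi)/2$,

$$
\theta(S)=\tfrac12+\tfrac12(-1)^{|S|}(1-2p)^{K-|S|},\qquad\beta_{\mathcal K}=\tfrac12(1-p)^K\ge\tfrac38.
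$$

All weights $dP_S/dP_\emptyset$ are at most $(4K)^K$, so inverse weighting gives $\varepsilon_I^2\le(4K)^K/(\pi I)$. This tends to zero for $K=\lfloor\log I/(2\log\log I)\rfloor$.

### S2.3 Proof of Theorem 2

Work conditionally on $C$, and write $F=F_1$ and $\ell=B^2$. Taking $S=\mathcal K$ in (3) and marginalizing gives $B^{-1}F^S\le F_0^S\le BF^S$ for every $S$. Together with (3), this implies

$$
\ell^{-1}F\le F^S\otimes F^{S^c}\le\ell F. \tag{S3}
$$

Repeated use of (S3) and its marginals shows that $F$ has a bounded density $f$ with respect to $Q=\bigotimes_kF^{\{k\}}$. We bound $\|f\|$ in three steps.

*Step 1: additive functions.* Let $h_k\in L^2(Q_k)$ have mean zero, and put $H_S=\sum_{k\in S}h_k$. For every $S$,

$$
\int H_{\mathcal K}^2\,dF\le2\int(H_S^2+H_{S^c}^2)\,dF
=2\int(H_S-H_{S^c})^2\,d(F^S\otimes F^{S^c})\le2\ell\int(H_S-H_{S^c})^2\,dF.
$$

Averaging over a uniform $S$ removes the cross terms on the right. Thus

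$$
\int\Big(\sum_kh_k\Big)^2dF\le2\ell\sum_k\|h_k\|^2. \tag{S4}
$$

*Step 2: conditional marginals.* Fix $S$ and $m^S$. By (S3), the conditional law of $M^{S^c}$ has a density $g\le\ell$ with respect to $F^{S^c}$, so $\int g^2dF^{S^c}\le\ell$. For $k\notin S$, let $1+h_k$ be the conditional density of $M^k$ with respect to $Q_k$. The Cauchy–Schwarz inequality and (S4) give

$$
\sum_{k\notin S}\|h_k\|^2=\int g\sum_{k\notin S}h_k\,dF^{S^c}\le\Big(2\ell^2\sum_{k\notin S}\|h_k\|^2\Big)^{1/2}.
$$

Hence $\sum_{k\notin S}\|h_k\|^2\le2\ell^2$ for almost every $m^S$. Put $w(S)=\|f^S\|^2$. Since $f^{S\cup\{k\}}=f^S(1+h_k)$, we obtain

$$
\sum_{k\notin S}\{w(S\cup\{k\})-w(S)\}\le2\ell^2w(S). \tag{S5}
$$

*Step 3: growing a random set.* Let $S_t$ contain each index independently with probability $t$, and put $\overline w(t)=E\,w(S_t)$. Differentiating this polynomial and using (S5),

$$
(1-t)\overline w'(t)=E\sum_{k\notin S_t}\{w(S_t\cup\{k\})-w(S_t)\}\le2\ell^2\,\overline w(t).
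$$

As $\overline w(0)=1$, it follows that $\overline w(1/2)\le4^{\ell^2}$. By (S3),

$$
\|f\|\le\ell\sqrt{w(S)w(S^c)}\le\ell\{w(S)+w(S^c)\}/2
$$

for every $S$. Averaging over $S$ gives $\|f\|\le\ell\,4^{\ell^2}$. Finally, $f_0\le Bf$, so $\|f_0\|\|f_1\|\le B\ell^2\,16^{\ell^2}=B^5\,16^{B^4}$. ∎

### S2.4 Preliminary lemmas

Fix $C$. Every $g\in L^2(Q)$ has an orthogonal Hoeffding decomposition $g=\sum_Tg_T$. The component $g_T$ depends only on $m^T$ and integrates to zero in each of these coordinates, and $g^S=\sum_{T\subseteq S}g_T$.

If $T$ and $U$ are disjoint, then $g_Tg'_U$ lies in the component space indexed by $T\cup U$ and has norm $\|g_T\|\|g'_U\|$. Therefore

$$
\int h\,g^S(g')^{S^c}dQ=\sum_{T\cap U=\emptyset}\langle h,g_Tg'_U\rangle\,\mathbb 1_{T,U}(S),\qquad
|\langle h,g_Tg'_U\rangle|\le\|h_{T\cup U}\|\|g_T\|\|g'_U\|. \tag{S6}
$$

**Lemma 1** (*Cancellation*). *For disjoint $J,R\subseteq\mathcal K$ and all $h,g,g'\in L^2(Q)$,*

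$$
\Big|\sum_{S\subseteq J}(-1)^{|S|}\int h\,g^{R\cup S}(g')^{(R\cup S)^c}dQ\Big|\le\|h\|\|g\|\|g'\|.
$$

*In particular, $|\Lambda_J(h,g,g')|\le\|h\|\|g\|\|g'\|$.*

*Proof.* Insert (S6). If some $k\in J$ lies outside $T\cup U$, the terms with $k\in S$ and $k\notin S$ cancel. Each surviving pair occurs once and has the form

$$
T=S\cup T',\qquad U=(J\setminus S)\cup U',
$$

with $S\subseteq J$, $T'\subseteq R$ and $U'\subseteq(J\cup R)^c$.

Fix $S$. Distinct pairs $(T',U')$ give distinct unions $T\cup U$. By the Cauchy–Schwarz inequality, their total contribution is at most $\|h\|x_Sy_S$ in absolute value, where

$$
x_S^2=\sum_{T'}\|g_{S\cup T'}\|^2,\qquad y_S^2=\sum_{U'}\|g'_{(J\setminus S)\cup U'}\|^2.
$$

Different sets $S$ use different components of $g$ and different components of $g'$. Hence $\sum_Sx_Sy_S\le\|g\|\|g'\|$. ∎

**Lemma 2** (*Expansion in conjunctions*). *Under Assumptions 1 and 2, there are coefficients $b_{T,U}$ such that*

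$$
\theta(S)=\frac12+\sum_{W\subseteq\mathcal K}\theta_W(S),\qquad
\theta_W(S)=\sum_{T\subseteq W}b_{T,W\setminus T}\,\mathbb 1_{T,W\setminus T}(S)=b_{W\cap S,W\setminus S}.
$$

*The numbers $\gamma_W=(\sum_{T\subseteq W}b_{T,W\setminus T}^2)^{1/2}$ satisfy $\sum_W\gamma_W\le V/2$.*

*Proof.* Let $h=\eta-1/2$, so that $\|h\|\le1/2$, and put $b_{T,U}=E\langle h,f_{0,T}f_{1,U}\rangle$. The expansion follows from (1) and (S6). By (S6) and Minkowski's inequality,

$$
\gamma_W\le E\{\|h_W\|\,\nu_W\},\qquad\nu_W^2=\sum_{T\subseteq W}\|f_{0,T}\|^2\|f_{1,W\setminus T}\|^2. \tag{S7}
$$

We have $\sum_W\|h_W\|^2\le1/4$ and $\sum_W\nu_W^2\le\|f_0\|^2\|f_1\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### S2.5 Proof of Theorem 3

*(a)* For $J\ne\emptyset$, $\mathrm{INT}_J=E\,\Lambda_J(\eta-1/2,f_0,f_1)$. Lemma 1 gives the first bound.

For the second, consider the seminorm that sends a function of $S$ with orthogonal coefficients $\beta_J$ to $(\sum_{J\neq\emptyset}2^{|J|}\beta_J^2)^{1/2}$. The function $\theta_W$ has nonzero coefficients only for $J\subseteq W$, and its mean square is $2^{-|W|}\gamma_W^2$. Its seminorm is thus at most $\gamma_W$. Sum over $W$ and apply Lemma 2.

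*(b)* Delete each coefficient with $|b_{T,W\setminus T}|\le(\varepsilon/V)\gamma_W$, and call the resulting function $\theta^\circ$. For given $S$ and $W$, only the coefficient with $T=W\cap S$ contributes. Therefore

$$
\max_S|\theta(S)-\theta^\circ(S)|\le\frac\varepsilon V\sum_W\gamma_W\le\frac\varepsilon2. \tag{S8}
$$

A retained coefficient $b$ of $\theta_W$ satisfies $|b|\le Vb^2/(\varepsilon\gamma_W)$. Hence the retained coefficients have absolute sum

$$
\omega\le\frac V\varepsilon\sum_W\gamma_W\le\frac{V^2}{2\varepsilon}. \tag{S9}
$$

If $\omega=0$, we are done. Otherwise we use a standard sampling argument (see Bruck and Smolensky, 1992). Draw $n=\lceil2(K+1)V^4/\varepsilon^4\rceil$ retained conjunctions independently, with probabilities $|b|/\omega$, and give each the coefficient $\mathrm{sign}(b)\,\omega/n$.

Their sum is unbiased for $\theta^\circ(S)-1/2$. By Hoeffding's inequality, its error at a given $S$ exceeds $\varepsilon/2$ with probability at most $2\exp\{-n\varepsilon^2/(8\omega^2)\}\le2e^{-(K+1)}$. Since $2^{K+1}e^{-(K+1)}<1$, some draw has error at most $\varepsilon/2$ for every $S$. Combine this with (S8).

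*(c)* The orthogonal coefficients of a conjunction have absolute sum one. The nonconstant coefficients of $\theta^\circ$ therefore have absolute sum at most $\omega$. After the $n'=\lceil V^4/\varepsilon^4\rceil$ largest are removed, the rest have Euclidean norm at most $\omega/\sqrt{n'}\le\varepsilon/2$. By (S8) and Parseval's identity, the coefficients of $\theta$ with the same indices have norm at most $\varepsilon$. Removing the $n'$ largest coefficients of $\theta$ itself can only reduce this norm.

*Converse.* Let $C=i$ with probability $8|b_i|$. On the remaining event, take $f_0=f_1=1$ and $\eta=1/2$.

In stratum $i$, take $f_0=1+\chi_{T_i}/2$ and $f_1=1+\chi_{U_i}/2$, replacing a density by $1$ if its index set is empty. Let $r_i\in\{0,1,2\}$ count the nonempty sets among $T_i$ and $U_i$, and put

$$
\eta=\tfrac12+\mathrm{sign}(b_i)\,2^{r_i-3}\chi_{T_i\cup U_i}\in[0,1].
$$

We have $\int\chi_{T_i\cup U_i}f_0^Sf_1^{S^c}dQ=2^{-r_i}\mathbb 1_{T_i,U_i}(S)$, so averaging over $C$ gives the required $\theta$. Both densities lie in $[1/2,3/2]$ and have squared norm at most $5/4$. This gives $B=6$ and $V=5/4$. ∎

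*The number of conjunctions.* Any $n$ conjunctions can be made constant by fixing at most $n$ memberships. Indeed, treat them in turn, and falsify one unfixed condition of each conjunction that is not yet constant. If $n<K/2$, the function $1/2+|S|/(8K)$ still varies by more than $1/16$ over the remaining sets $S$. The approximation error then exceeds $1/32$.

### S2.6 Proof of Theorem 4

We use the following result (Buhrman et al., 1999; see also Kahn et al., 1996). For $0<\delta\le1/3$, the least degree of a real polynomial that approximates $s_1\cdots s_K$ within $\delta$ on $\{0,1\}^K$ lies between two universal positive multiples of $\min\{K,\sqrt{K\log(1/\delta)}\}$.

The substitution $s_k\mapsto1-s_k$ preserves degree, so the upper bound holds for every conjunction. Approximate each conjunction in $\theta^\circ$ within $\delta=\varepsilon^2/V^2$. By (S8) and (S9), the total error is at most $\varepsilon/2+\omega\delta\le\varepsilon$. This proves the upper bound.

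For the lower bound, the trial in Proposition 1(b) has $\theta=\frac12+\frac14s_1\cdots s_K$, where $s_k=\mathbb 1(k\in S)$. Apply the cited lower bound with $\delta=4\varepsilon$, noting that $\log\{1/(4\varepsilon)\}\ge(\log3/\log12)\log(1/\varepsilon)$. ∎

### S2.7 Proof of Proposition 2

Formula (1) is unchanged if we regard $Z$ as the mediator and compose $\eta$ with the maps $t_k$. Let $Q$ be standard Gaussian, and put $\kappa=\rho^{-1/2}>1$, $\mu_0=\mu$ and $\mu_1=0$.

Let $g_a$ be the density of $\mathcal N(\sqrt\kappa\,\mu_a,\mathrm{Id}+\kappa\Gamma)$ with respect to $Q$. Since $\kappa\rho<1$, Gaussian integration gives

$$
\|g_a\|^2=\det(\mathrm{Id}-\kappa^2\Gamma^2)^{-1/2}\exp\{\kappa\,\mu_a^\top(\mathrm{Id}-\kappa\Gamma)^{-1}\mu_a\}\le e^{c'_\rho D},
$$

where $c'_\rho$ depends only on $\rho$.

The Ornstein–Uhlenbeck operator with correlation $\kappa^{-1/2}$ maps $g_a$ to $f_a$. It multiplies Hermite polynomials of degree $r$ by $\kappa^{-r/2}$, and the Hoeffding component indexed by $T$ contains only degrees $r\ge|T|$. Hence $\sum_T\kappa^{|T|}\|f_{a,T}\|^2\le e^{c'_\rho D}$.

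It follows that $\sum_{|W|>d}\nu_W^2\le\kappa^{-d}e^{2c'_\rho D}$. By (S7),

$$
\max_S\Big|\sum_{|W|>d}\theta_W(S)\Big|\le\sum_{|W|>d}\gamma_W\le\tfrac12\kappa^{-d/2}e^{c'_\rho D}.
$$

The remaining terms of Lemma 2 form a polynomial of degree at most $d$. Take $d=\lceil2\{c'_\rho D+\log(1/\varepsilon)\}/\log\kappa\rceil$. ∎

### S2.8 Proof of Theorem 5

*(a)* Since $\|f_a\|^2\le B$ and $\|\eta\|\le1$, Lemma 1 gives $|\tau|\le B$, $\|u\|\le B$ and $\|v_a\|\le\sqrt B$. Therefore

$$
\int(u/f_1)^2f_1\,dQ\le B^3,\qquad\int v_a^2f_a\,dQ\le B^2.
$$

With estimated nuisance functions, the same argument gives $|\widehat\tau|\le B$, $\int(\widehat u/\widehat f_1)^2f_1dQ\le B^5$ and $\int\widehat v_a^2f_adQ\le B^2$. By (5), both $\phi_J$ and $\widehat\phi_J$ have second moment at most a constant $L_0^2$ that depends only on $B$ and $\pi$.

*(b)* Write $\delta_\eta=\widehat\eta-\eta$ and $\delta_a=\widehat f_a-f_a$. Conditioning in (5) gives

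$$
E(\widehat\phi_J\mid C)=\Lambda_J(\widehat\eta,\widehat f_0,f_1)+\Lambda_J(\widehat\eta,f_0,\widehat f_1)-\Lambda_J(\widehat\eta,\widehat f_0,\widehat f_1)-\Lambda_J(\delta_\eta f_1/\widehat f_1,\widehat f_0,\widehat f_1).
$$

Using trilinearity and $f_1/\widehat f_1=1-\delta_1/\widehat f_1$, we obtain

$$
E(\widehat\phi_J\mid C)-\tau=-\Lambda_J(\widehat\eta,\delta_0,\delta_1)-\Lambda_J(\delta_\eta,\delta_0,\widehat f_1)-\Lambda_J(\delta_\eta,f_0,\delta_1)+\Lambda_J(\delta_\eta\delta_1/\widehat f_1,\widehat f_0,\widehat f_1).
$$

Apply Lemma 1 to each term, average over $C$, and use Hölder's inequality. This gives $|E\widehat\phi_J-\mathrm{INT}_J|\le2B^2\,\mathrm{Rem}$. The sample mean has standard deviation at most $L_0/\sqrt I$, which proves (b).

*(c)* Put $s=L_0/\sqrt{\lfloor I/K\rfloor}$. By Chebyshev's inequality, a group mean differs from $E\widehat\phi_J$ by more than $ts$ with probability at most $t^{-2}$. For the median to do so, at least $K/2$ group means must. For $t\ge4$, a union bound over sets of groups and over $J$ gives

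$$
\Pr\Big(\max_J|\widetilde{\mathrm{INT}}_J-E\widehat\phi_J|>ts\Big)\le2^K\,2^K\,t^{-K}\le(4/t)^2.
$$

The expected maximum is thus at most $8s$. Adding the bias bound proves (c).

*Lower bound.* Assume that $K$ is even. For odd $K$, use $K-1$ mediators and append an independent one that does not affect the outcome.

Put $\alpha=K^{-1/2}$ and $\delta^2=\min\{1,3K/(8I)\}$. For $\sigma\in\{-1,1\}^K$, define

$$
f_0=1,\qquad f_1=1+\tfrac12\chi(m)\sin\Big(\alpha\sum_km^k\Big),\qquad
\eta_\sigma=\tfrac12+\tfrac14\chi(m)\sin\Big(\delta\alpha\sum_k\sigma_km^k\Big).
$$

Expanding $\prod_k(\cos x_k+\mathrm i\,m^k\sin x_k)$ shows that the coefficient of $\chi_R$ in $\sin(\sum_kx_km^k)$ is zero for even $|R|$. For odd $|R|$, it is

$$
(-1)^{(|R|-1)/2}\prod_{k\in R}\sin x_k\prod_{k\notin R}\cos x_k.
$$

Since $K$ is even, $f_1$ integrates to one. It takes values in $[1/2,3/2]$.

Because $f_0=1$, (S6) gives $\mathrm{INT}_J=\sum_{U\supseteq J}\langle\eta_\sigma,\chi_U\rangle\langle f_1,\chi_U\rangle$. Writing $R=U^c$, we find

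$$
\mathrm{INT}_J(\sigma)=\frac p8\sum_{R\subseteq J^c,\ |R|\text{ odd}}q^{|R|}\prod_{k\in R}\sigma_k,
$$

where $p=(\cos\alpha\cos\delta\alpha)^K\ge(1-1/K)^K\ge1/4$ and $q=\tan\alpha\tan\delta\alpha\ge\delta/K$.

Suppose that $\sigma$ and $\sigma'$ differ in $r\geq1$ coordinates. Among these, choose $\lceil r/2\rceil$ coordinates on which $\sigma$ is constant, and let $J$ be the complement of the chosen set. Then $J\ne\emptyset$. All terms of the last sum have one sign under $\sigma$ and the opposite sign under $\sigma'$. Keeping only the singletons gives

$$
\max_{J\neq\emptyset}|\mathrm{INT}_J(\sigma)-\mathrm{INT}_J(\sigma')|\ge\frac{\delta r}{32K}. \tag{S10}
$$

If $r=1$, then $|\eta_\sigma-\eta_{\sigma'}|\le\delta/(2\sqrt K)$, and both regressions lie in $[1/4,3/4]$. For Bernoulli outcomes, the Kullback–Leibler divergence between the two trials is at most $4I\delta^2/(3K)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on $\sigma$, any estimator therefore gets each sign wrong with probability at least $1/4$, and its expected Hamming error is at least $K/4$. This is Assouad's argument.

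Given estimators $e_J$, choose $\widehat\sigma$ to minimize $\max_J|e_J-\mathrm{INT}_J(\widehat\sigma)|$. By (S10) and the triangle inequality, $\max_J|e_J-\mathrm{INT}_J(\sigma)|$ is at least $\delta/(64K)$ times the Hamming error of $\widehat\sigma$. The worst-case risk is thus at least $\delta/256$. ∎

*Proof of Remark 1.* Fix an individual $j$, and split $M^k$ into the two blocks $M^k_j$ and $M^k_{-j}$. The measure $Q$ is a product over the resulting $K+1$ blocks.

By Theorem 2 of TCL, the contribution of individual $j$ to $\mathrm{SIME}_J(k)$ is the alternating sum in Lemma 1, with $h$ equal to that individual's outcome regression. The sum runs over the blocks indexed by $J\setminus\{k\}$ together with $M^k_{-j}$, and $R=\emptyset$. For $\mathrm{IIME}_J(k)$, it runs over the blocks indexed by $J\setminus\{k\}$ together with $M^k_j$, and $R$ consists of the block $M^k_{-j}$.

The bounds on magnitude, variance and bias above use only Lemma 1 and trilinearity. They therefore hold for each $j$, and are preserved by averaging over $j$. ∎
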